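# ProbeFL: The Optimal Price of an Order Boundary in Convex Hybrid-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A hybrid-order client computes the gradient of its top segment exactly, but measures only $q$ directional derivatives of its $d_i$-dimensional bottom segment per step. Existing guarantees multiply the first-order step count by a factor of the form $1+d_i/q$. We determine when this factor is necessary for Lipschitz convex objectives with noiseless replies. Our algorithm, ProbeFL, reaches error $\varepsilon$ while client $i$ performs

$$
\widetilde O\Big(\frac1{\varepsilon^2}+\frac{d_i}{q}\min\Big\{\frac1{\varepsilon^2},\frac{\sqrt{d_i}}{\varepsilon}\Big\}\Big)
$$

steps, regardless of the other clients' boundaries and data. Thus, up to logarithms, a bottom segment of dimension $(q/\varepsilon)^{2/3}$ causes no slowdown. For a fixed number of clients and a large top segment, we prove that the bound is optimal up to logarithms for all clients simultaneously. We also prove that deterministic algorithms must pay the full factor $1+d_i/q$, up to a logarithm. An order boundary therefore creates a polynomial gap between randomized and deterministic convex optimization.

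## 1 Introduction

First-order (FO) training needs memory for backpropagation, while zeroth-order (ZO) training needs many forward passes. HO-FL (Chen et al., 2026a) lets each device choose its own compromise. Client $i$ backpropagates through the top of the model and estimates the gradient of the remaining $d_i$ parameters from $q$ random perturbations.

The cost of this choice enters the HO-FL rate through the quantities $1+d_i/q$, which multiply the FO iteration count. This factor is the second moment of one particular estimator. With minibatch noise, a factor of this kind is unavoidable even for linear objectives (Duchi et al., 2015). That argument, however, concerns the cost of averaging noise. It does not say what the order boundary costs on its own.

Without noise, the factor looks wasteful. A $d_i$-dimensional convex problem can be solved with $\widetilde O(d_i^2)$ function values (Protasov, 1996), and a Lipschitz FO problem needs $O(\varepsilon^{-2})$ subgradients. If the two segments did not interact, these costs would simply add. We therefore ask: *when the segments are coupled, do their costs add or multiply?*

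The answer is neither. For $d_i\le\varepsilon^{-2}$, the coupling costs $d_i^{3/2}/(q\varepsilon)$ steps, up to logarithms. Our contributions are the following.

- **Algorithm and Convergence Theory:** ProbeFL attains error $10/\sqrt T$ after $T$ rounds. Client $i$ measures its bottom gradient in only $O(\sqrt{d_iT\log T})$ of these rounds. The bound has no dimension factor or heterogeneity term (Theorem 4.1).
- **Matching Lower Bound:** For a fixed number of clients, no algorithm improves any one client's cost by more than logarithmic factors, even if the other clients work without limit (Theorem 5.1(a)).
- **Necessity of Randomization:** Deterministic algorithms need $\widetilde\Theta((1+d_i/q)\varepsilon^{-2})$ steps (Theorem 5.1(b)). For $q=1$ and $d_i=\varepsilon^{-2/3}$, the randomized complexity is $\widetilde\Theta(\varepsilon^{-2})$ and the deterministic complexity is $\widetilde\Theta(\varepsilon^{-8/3})$.

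These are oracle-complexity results. As with the center-of-gravity method, the server's internal computation is not charged.

## 2 Related Work

**Hybrid-order and mixed-oracle optimization.** Hybrid-order updates were developed for split learning (Chen et al., 2026b; Kou et al., 2026; Lnu et al., 2026). Chen et al. (2026a) extended them to client-specific boundaries and analyzed smooth stochastic nonconvex objectives. Applied to our problem, the standard analysis of their estimator gives the product $(1+d_i/q)\varepsilon^{-2}$ for a single client.

Gladin et al. (2021) combine an FO block with a smooth, strongly convex ZO block through nested loops, whose costs multiply. For saddle-point problems, Fomin and Gasnikov (2026) avoid accurate inner solves when one block is low-dimensional, and Dorn et al. (2026) prove mixed-oracle lower bounds on quadratics. To our knowledge, the complexity of nonsmooth convex minimization with a mixed oracle was not known.

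**Lower bounds from exact function values.** Kerger (2026) proved a near-quadratic lower bound for deterministic ZO methods. Zhang et al. (2026) showed that the randomized ZO complexity in dimension $d$ is $\widetilde\Theta(d\min\{d,\varepsilon^{-2}\})$. Our lower bounds for $d_i\ge\varepsilon^{-2}$ are the counterpart of their result for our oracle. The new regime is $d_i\ll\varepsilon^{-2}$, where their bound stops at $d_i^2$ and ours keep growing.

Our hard family is a centered, rectangular variant of Kerger's. Moving all affine pieces in one common direction is also his idea. Factorizing the posterior and controlling its mean are due to Zhang et al. We prove the versions we need in full.

**Algorithmic ingredients.** Our potential combines dual averaging (Nesterov, 2009) with continuous exponential weights (see Hazan et al., 2007). Importance-weighted occasional feedback is standard in label-efficient prediction (Cesa-Bianchi et al., 2005). Dong et al. (2022) localize the epigraph of each summand separately, as we do. The new step is to pay for the variance of rare measurements with the cuts that those same measurements produce (Lemma A.4).

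## 3 ProbeFL: Hybrid-Order Optimization with Rare Probes

**Problem formulation.** Let $\mathbb B$ be the Euclidean unit ball in $\mathbb R^d$. There are $N$ clients, and the goal is to approach

$$
f^*=\min_{w\in\mathbb B}f(w),\qquad f=\frac1N\sum_{i=1}^N f_i .
$$

The first $d_i\ge1$ coordinates form the bottom segment of client $i$. A full-FO client can act as a client with $d_i=1$. Each client has a fixed subgradient selection $g_i(w)=(g_i^{\rm ZO}(w),g_i^{\rm FO}(w))$, split at its boundary.

**A hybrid-order call.** A call to client $i$ specifies $w\in\mathbb B$ and directions $u_1,\dots,u_q\in\mathbb R^{d_i}$. It returns

$$
f_i(w),\qquad g_i^{\rm FO}(w),\qquad \langle g_i^{\rm ZO}(w),u_l\rangle\quad(l=1,\dots,q). \tag{1}
$$

These are the loss, top gradient and directional scalars of one full-batch HO-FL step, in the limit of a vanishing perturbation radius. A *probe* recovers all of $g_i^{\rm ZO}(w)$ using $\lceil d_i/q\rceil$ calls with coordinate directions. After one initial call per client, we may assume that $f_i(0)=0$.

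**Server state.** Given a horizon $T\ge25$, set

$$
\eta=\frac1{\sqrt T},\qquad \beta_i=d_i\log\frac1\eta,\qquad p_i=\min\Big\{1,\frac{\eta\sqrt{\beta_i}}{\kappa}\Big\}, \tag{2}
$$

where $\kappa\in(0,1/2)$ is a universal constant fixed in Appendix A.1.

For each client, the server keeps a finite convex *penalty* $\phi_i$ of the variable $z=(w,\tau)\in\mathbb R^{d+1}$. The scalar $\tau$ stands for that client's loss at the global optimum. Write $z=(x,y)$, where $x\in\mathbb R^{d_i}$ is the bottom segment and $y$ holds the remaining coordinates, including $\tau$. Define

$$
h_\phi(x)=\min_y\Big\{\tfrac12\|(x,y)\|^2+\phi(x,y)\Big\},\qquad
\Psi_i(\phi)=-\frac1{\beta_i}\log\Big[\Big(\frac{\beta_i}{2\pi}\Big)^{d_i/2}\int e^{-\beta_i h_\phi(x)}\,dx\Big]. \tag{3}
$$

Let $y_\phi(x)$ be the minimizer in (3). Draw $X$ with density proportional to $e^{-\beta_i h_\phi}$ and put $Z=(X,y_\phi(X))$. We call $\bar z=\mathbb EZ$ the *center* of $\phi$.

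**Aggregation across boundaries.** Each round begins with the server choosing $\lambda_1,\dots,\lambda_N\in\mathbb R^d$ to maximize

$$
\sum_{i=1}^N\Psi_i\big(\phi_i+\langle\lambda_i,w\rangle\big)-\Big\|\sum_{i=1}^N\lambda_i\Big\|. \tag{4}
$$

It then adds $\langle\lambda_i,w\rangle$ to $\phi_i$. By Lemma A.3, the new centers have the form $(w_t,\tau_{i,t})$ with one common point $w_t\in\mathbb B$.

**Guessing and probing.** Write $g=g_i(w_t)$. After receiving $g^{\rm FO}$, the server guesses the bottom gradient by

$$
c\in\operatorname*{argmin}_{\|c'\|\le1}\ \mathbb E\,\big|\langle(c',g^{\rm FO},-1),\,Z-\bar z\rangle\big|, \tag{5}
$$

where $Z$ and $\bar z$ belong to the current $\phi_i$. It requests a probe if an independent coin $I_{i,t}\sim\mathrm{Bernoulli}(p_i)$ equals one. The vector

$$
\widehat g=\Big(c+\frac{I_{i,t}}{p_i}(g^{\rm ZO}-c),\ g^{\rm FO}\Big)
$$

is then an unbiased estimate of $g$. With $(s)_+=\max\{s,0\}$, the server adds to $\phi_i$ the function

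$$
\eta\langle\widehat g,w-w_t\rangle+\frac{I_{i,t}}2\Big(\langle g,w-w_t\rangle-(\tau-\tau_{i,t})\Big)_+^2 . \tag{6}
$$

We call the second term a *cut*. Computing (6) requires $g^{\rm ZO}$ only when $I_{i,t}=1$.

> **Algorithm 1: ProbeFL**
>
> 1. Set the parameters by (2), and set $\phi_i=0$ for all $i$.
> 2. For $t=0,\dots,T-1$:
>    - Aggregate by (4) and broadcast $w_t$.
>    - Skip every client $i$ that has already made at least $2p_iT$ probes.
>    - Every other client makes one call and uploads $f_i(w_t)$ and $g_i^{\rm FO}(w_t)$.
>      - If $f_i(w_t)<\tau_{i,t}$, add $\eta(\tau-\tau_{i,t})$ to $\phi_i$.
>      - Otherwise compute (5), probe if $I_{i,t}=1$, and add (6) to $\phi_i$.
> 3. Return $\widehat w=\frac1T\sum_t w_t$.

## 4 Convergence Analysis

### 4.1 Theoretical Assumptions

We assume only that each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz, and that $g_i(w)\in\partial f_i(w)$. For Lipschitz constant $G$ and radius $R$, replace $\varepsilon$ by $\varepsilon/(GR)$ throughout.

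### 4.2 Convex Convergence Rate

**Theorem 4.1 (Convergence of ProbeFL).** *For all $N$, $d$, $q$, boundaries $d_1,\dots,d_N$ and $T\ge25$, Algorithm 1 satisfies*

$$
\mathbb Ef(\widehat w)-f^*\le\frac{10}{\sqrt T}.
$$

*In every run, the number of calls to client $i$ is at most*

$$
\underbrace{T+1}_{\text{first-order cost}}+\underbrace{\Big\lceil\frac{d_i}q\Big\rceil\cdot O\Big(\min\big\{T,\sqrt{d_iT\log T}\big\}\Big)}_{\text{price of the order boundary}},
$$

*where the implicit constant is universal.*

The proof is in Appendix A.

**Why rare probes suffice.** Importance weighting normally inflates variance by $1/p_i$. Here, let $r$ be the mean absolute value, at the random point $Z$, of the affine function inside the cut. The choice (5) makes the error of the guess at most $2r$ in the same sense.

In a probed round, the correction has weight $\eta/p_i$ and lowers $\Psi_i$ by $O(\beta_i\eta^2r^2/p_i^2)$. The cut raises $\Psi_i$ by $\Omega(r^2)$. The gain covers the loss once $p_i\gtrsim\eta\sqrt{\beta_i}$, which is the rule (2). The value of $r$ does not enter this condition, because a worse guess comes with a stronger cut.

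## 5 Optimality of Dimension-Aware Probing

**Problem formulation.** An algorithm chooses clients, points and directions by arbitrary measurable rules, using earlier replies and possibly a random seed. It outputs $\widehat w\in\mathbb B$. It has *budgets* $Q_1,\dots,Q_N$ if it never calls client $i$ more than $Q_i$ times. It is *$\varepsilon$-accurate* if $\mathbb Ef(\widehat w)-f^*\le\varepsilon$ on every instance satisfying Section 4.1.

**Theorem 5.1 (Lower Bounds).** *There are universal constants $c_0,C_0,\delta_0>0$ with the following property. Let $S$ be a nonempty set of clients with $d_i\ge k\ge1$ for all $i\in S$, and put $\delta=N\varepsilon/|S|$. Suppose that $\delta\le\delta_0$ and $d\ge k+C_0\delta^{-2}$.*

*(a) Every $\varepsilon$-accurate algorithm satisfies*

$$
\sum_{i\in S}Q_i\ge c_0\Big(\frac1{\delta^2}+\frac{k}{q+\log(1/\delta)}\min\Big\{\frac1{\delta^2},\frac{\sqrt k}{\delta}\Big\}\Big).
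$$

*(b) Every deterministic $\varepsilon$-accurate algorithm satisfies*

$$
\sum_{i\in S}Q_i\ge\frac{c_0}{\delta^2}\Big(1+\frac{k}{q+\log(1/\delta)}\Big).
$$

The proof is in Appendix B.

**The resulting complexity.** Fix $N$, and apply Theorem 5.1 with $S=\{i\}$ and $k=d_i$. Part (a) matches Theorem 4.1 with $T=\lceil100\varepsilon^{-2}\rceil$. Part (b) matches the projected subgradient method that probes in every round. For $q\le\varepsilon^{-2}$, the optimal budget of client $i$ is therefore as follows, up to logarithms.

| Bottom dimension | Randomized | Deterministic |
|---|---|---|
| $d_i\le(q/\varepsilon)^{2/3}$ | $\varepsilon^{-2}$ | $(1+d_i/q)\,\varepsilon^{-2}$ |
| $(q/\varepsilon)^{2/3}\le d_i\le\varepsilon^{-2}$ | $d_i^{3/2}/(q\varepsilon)$ | $d_i/(q\varepsilon^2)$ |
| $d_i\ge\varepsilon^{-2}$ | $d_i/(q\varepsilon^2)$ | $d_i/(q\varepsilon^2)$ |

In each column, a single algorithm attains these budgets for all clients at once.

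**Where the exponent comes from.** The hard function is a maximum of $n$ linear pieces whose top slopes sum to zero. Minimizing it requires the average of the $n$ hidden bottom slopes, and finding that average takes about $nk$ measurements. For $n\ge k$, the top variables can equalize the pieces provided the bottom slopes have entries of order $n^{-1/2}$. The average slope then has norm about $\sqrt k/n$. Setting this equal to $\varepsilon$ gives $nk\approx k^{3/2}/\varepsilon$.

## 6 Conclusion

We determined the price of an order boundary in noiseless Lipschitz convex optimization, up to logarithms and for a fixed number of clients. It depends only on the client's own bottom dimension. When that dimension is well below $\varepsilon^{-2}$, complete measurements at rare random times are optimal, and no deterministic method improves on the usual product by more than a logarithm.

Three questions remain open. Our per-client upper bound does not depend on $N$, but the single-client lower bound loses a factor of up to $N^2$. We have not given an efficient implementation of the server. Finally, the lower bounds concern the information in (1), and do not cover methods that also inspect a client's internal activations.

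## References

- S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.*, 2000.
- S. Brazitikos, A. Giannopoulos, P. Valettas and B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies.* AMS, 2014.
- N. Cesa-Bianchi, G. Lugosi and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Trans. Inf. Theory*, 2005.
- Q. Chen, X. Wu, Y. Ma and X. Chen. HO-FL: Hybrid-order federated learning for heterogeneous edge devices. arXiv:2609.39074, 2026a.
- Q. Chen, X. Wu, Y. Wang and X. Chen. HO-SFL: Hybrid-order split federated learning with backprop-free clients and dimension-free aggregation. arXiv:2603.14773, 2026b.
- S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
- Y. Dorn et al. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.
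- J. Duchi, M. Jordan, M. Wainwright and A. Wibisono. Optimal rates for zero-order convex optimization: The power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.
- I. Fomin and A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
- A. Garg, R. Kothari, P. Netrapalli and S. Sherif. No quantum speedup over gradient descent for non-smooth convex optimization. *ITCS*, 2021.
- E. Gladin et al. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.
- E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
- P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: A near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.
- Z. Kou, Z. Chen, J. Yang and C. Shen. Lean clients, full accuracy: Hybrid zeroth- and first-order split federated learning. arXiv:2601.09076, 2026.
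- A. Lnu et al. HOSL: Hybrid-order split learning for memory-constrained edge training. arXiv:2601.10940, 2026.
- Y. Nesterov. Primal-dual subgradient methods for convex problems. *Math. Program.*, 2009.
- A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 1973.
- V. Protasov. Algorithms for approximate calculation of the minimum of a convex function from its values. *Math. Notes*, 1996.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- H. Zhang, C. Zhang, Z. Qi and Z. Lin. Near-optimal lower bounds for randomized algorithms in exact value zeroth-order convex optimization. arXiv:2607.16558, 2026.

## A Convergence Analysis

### A.1 Preliminaries

We use two classical results.

- **Prékopa's theorem** (Prékopa, 1973). If $H(x,u)$ is jointly convex, then $u\mapsto-\log\int e^{-H(x,u)}dx$ is convex. In particular, linear images of log-concave random vectors are log-concave.
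- **Borell's moment inequality** (Brazitikos et al., 2014, Theorem 2.4.6). There is a universal $C_B\ge1$ such that every real log-concave random variable $V$ satisfies $(\mathbb E|V|^j)^{1/j}\le C_B\,j\,\mathbb E|V|$ for all $j\ge1$.

Set $\kappa=1/(60eC_B)$. When a single client is fixed, we write $k=d_i$, $\beta=\beta_i$ and $\Psi=\Psi_i$.

A finite convex $\phi$ has an affine minorant. Hence $h_\phi$ is finite, convex, and at least $\frac14\|x\|^2$ minus a constant, so $\Psi(\phi)$ is finite. The normalization in (3) gives $\Psi(0)=0$. If $X$ is the random vector associated with $\phi$, then for any other penalty $\phi'$,

$$
\Psi(\phi')-\Psi(\phi)=-\frac1\beta\log\mathbb E\,e^{-\beta(h_{\phi'}(X)-h_\phi(X))}. \tag{7}
$$

### A.2 Moments and Bounds for the Potential

The first lemma is a concentration argument in the style of Bobkov and Ledoux (2000).

**Lemma A.1 (Linear Updates).** *The map $u\mapsto\Psi(\phi+\langle u,z\rangle)$ is continuous, the center $\bar z$ exists, and every $u\in\mathbb R^{d+1}$ satisfies*

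$$
\Psi(\phi+\langle u,z-\bar z\rangle)\ge\Psi(\phi)-\tfrac12\|u\|^2,
\qquad
\mathbb E\,e^{-\beta\langle u,Z-\bar z\rangle}\le e^{\beta\|u\|^2/2}.
$$

*In particular, $\mathbb E\langle u,Z-\bar z\rangle^2\le\|u\|^2/\beta$.*

*Proof.* The function

$$
h_{\phi+\langle u,\cdot\rangle}(x)+\tfrac12\|u\|^2=\min_y\big\{\tfrac12\|(x,y)+u\|^2+\phi(x,y)\big\}
$$

is jointly convex in $(x,u)$. By Prékopa's theorem, $P(u)=\Psi(\phi+\langle u,\cdot\rangle)+\frac12\|u\|^2$ is convex. It is finite, and hence continuous.

Substituting $y=y_\phi(x)$ in the minimum and using (7) gives

$$
P(u)-P(0)\le M(u):=\tfrac12\|u\|^2-\frac1\beta\log\mathbb E\,e^{-\beta\langle u,Z\rangle}.
$$

Since $P$ is finite, $Z$ has all exponential moments. Thus $M$ is smooth, with $M(0)=0$ and $\nabla M(0)=\bar z$.

Any subgradient $s$ of $P$ at $0$ satisfies $\langle s,u\rangle\le M(u)$ for all $u$, which forces $s=\bar z$. Therefore $\langle u,\bar z\rangle\le P(u)-P(0)\le M(u)$, and both displayed claims follow. Expanding the second claim at $u=0$ gives the variance bound. ∎

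**Lemma A.2 (Comparison).** *Let $\zeta$ be uniform on $[-\eta/\sqrt k,\eta/\sqrt k]^k$. For every $z^\circ\in\mathbb R^{d+1}$,*

$$
\Psi(\phi)\le1+\tfrac12\big(\|z^\circ\|^2+\eta^2\big)+\mathbb E_\zeta\,\phi\big(z^\circ+(\zeta,0)\big).
$$

*Proof.* Write $z^\circ=(x^\circ,y^\circ)$. Since $\beta/k\ge\log5>\pi/2$,

$$
\Big(\frac\beta{2\pi}\Big)^{k/2}\Big(\frac{2\eta}{\sqrt k}\Big)^k\ge\eta^k=e^{-\beta}.
$$

Restrict the integral in (3) to the cube around $x^\circ$ and apply Jensen's inequality. This gives $\Psi(\phi)\le1+\mathbb E_\zeta h_\phi(x^\circ+\zeta)$. Now take $y=y^\circ$ in the definition of $h_\phi$, and use $\mathbb E\zeta=0$ and $\|\zeta\|\le\eta$. ∎

### A.3 Aggregation across Boundaries

**Lemma A.3 (Consensus).** *The maximum in (4) is attained. After aggregation, all centers have the same $w$-component, and it lies in $\mathbb B$. Aggregation increases $\sum_i\Psi_i(\phi_i)$ by at least $\|\sum_i\lambda_i\|$.*

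*Proof.* Lemma A.2 with $z^\circ=(-\lambda_i/\|\lambda_i\|,0)$ bounds the $i$th summand of (4) by a constant minus $\|\lambda_i\|$. The objective is continuous, so it has a maximizer. Comparing with $\lambda=0$ proves the last claim.

Let $\bar w_i$ be the $w$-component of the $i$th center after aggregation. For $i\ne j$, add $u$ to $\lambda_i$ and subtract it from $\lambda_j$. By Lemma A.1, the objective changes by at least $\langle u,\bar w_i-\bar w_j\rangle-\|u\|^2$. This cannot be positive for any $u$, so $\bar w_i=\bar w_j$.

Adding $u$ to $\lambda_1$ alone changes the objective by at least $\langle u,\bar w_1\rangle-\|u\|-\frac12\|u\|^2$. Hence $\|\bar w_1\|\le1$. ∎

### A.4 Cuts Compensate for Variance

**Lemma A.4 (Variance Compensation).** *Let $\bar x=\mathbb EX$. Suppose that $\nu\in\mathbb R^{d+1}$ and $b\in\mathbb R^k$ satisfy $\|\nu\|^2\le2$ and*

$$
\mathbb E|\langle b,X-\bar x\rangle|\le\frac{2\kappa}{\sqrt\beta}\,\mathbb E|\langle\nu,Z-\bar z\rangle|. \tag{8}
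$$

*For any $u\in\mathbb R^{d+1}$, put*

$$
\phi'=\phi+\langle u,z-\bar z\rangle+\langle b,x-\bar x\rangle+\tfrac12\langle\nu,z-\bar z\rangle_+^2 .
$$

*Then $\Psi(\phi')\ge\Psi(\phi)-\frac52\|u\|^2$.*

*Proof.* Define

$$
\xi=\sqrt\beta\,\langle\nu,Z-\bar z\rangle,\qquad R=\mathbb E|\xi|,\qquad V=\beta\langle b,X-\bar x\rangle .
$$

Both $\xi$ and $V$ have mean zero. Lemma A.1 gives $\mathbb E\xi^2\le2$, so $R\le\sqrt2$. Condition (8) reads $\mathbb E|V|\le2\kappa R$.

*Step 1: a pointwise bound.* Fix $x$, and let $y$ be at distance $s$ from $y_\phi(x)$. By strong convexity, $\frac12\|z\|^2+\phi(z)\ge h_\phi(x)+\frac12s^2$. Moving from $y_\phi(x)$ to $y$ lowers $\langle u,z\rangle$ by at most $\|u\|s$, and lowers $\langle\nu,z\rangle$ by at most $\sqrt2s$. For every real $m$,

$$
\tfrac14s^2-\|u\|s\ge-\|u\|^2,\qquad \tfrac14s^2+\tfrac12(m-\sqrt2s)_+^2\ge\tfrac1{10}m_+^2 .
$$

Minimizing over $y$ therefore gives

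$$
\beta\big(h_{\phi'}(X)-h_\phi(X)\big)\ge-\beta\|u\|^2+\beta\langle u,Z-\bar z\rangle+V+\tfrac1{10}\xi_+^2. \tag{9}
$$

*Step 2: the cost of the correction.* The variable $V$ is centered and log-concave. Borell's inequality and $j!\ge(j/e)^j$ give

$$
\mathbb Ee^{-3V}\le1+\sum_{j\ge2}(6eC_B\kappa R)^j=1+\sum_{j\ge2}(R/10)^j\le e^{R^2/50}.
$$

*Step 3: the gain from the cut.* Write $\xi_+=\min\{\xi_+,1\}\max\{\xi_+,1\}$. Since $\mathbb E\xi_+=R/2$, Cauchy–Schwarz yields

$$
R^2/4\le\mathbb E\min\{\xi_+^2,1\}\cdot(1+\mathbb E\xi^2)\le3\,\mathbb E\min\{\xi_+^2,1\}.
$$

For $s\ge0$ we have $e^{-3s/10}\le1-\frac14\min\{s,1\}$. Hence $\mathbb Ee^{-3\xi_+^2/10}\le e^{-R^2/48}$.

*Step 4: combining the bounds.* Apply Hölder's inequality with three equal exponents to (9), and use Lemma A.1 with $3u$:

$$
\log\mathbb E\,e^{-\beta(h_{\phi'}(X)-h_\phi(X))}\le\beta\|u\|^2+\frac13\Big(\frac92\beta\|u\|^2+\frac{R^2}{50}-\frac{R^2}{48}\Big)\le\frac52\beta\|u\|^2 .
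$$

The claim follows from (7). ∎

### A.5 Proof of Theorem 4.1

Let $\lambda_{i,t}$ be the multipliers of round $t$, and put $\Lambda_t=\sum_i\lambda_{i,t}$. Let $D_{i,t}$ be the function added to $\phi_i$ after aggregation in round $t$. It is zero if the client is skipped.

*Step 1: adding $D_{i,t}$ lowers $\Psi_i$ by at most $5\eta^2$.* Without a probe, $D_{i,t}=\langle u,z-\bar z\rangle$ for some $u$ with $\|u\|^2\le2\eta^2$, and Lemma A.1 applies.

With a probe, put $\nu=(g,-1)$. If $p_i=1$, then $\widehat g=g$, and Lemma A.4 applies with $u=\eta(g,0)$ and $b=0$. If $p_i<1$, take

$$
u=\eta(c,g^{\rm FO},0),\qquad b=\frac\eta{p_i}(g^{\rm ZO}-c)=\frac\kappa{\sqrt{\beta_i}}(g^{\rm ZO}-c).
$$

The vector $g^{\rm ZO}$ is feasible in (5), so

$$
\mathbb E|\langle g^{\rm ZO}-c,X-\bar x\rangle|
\le\mathbb E|\langle\nu,Z-\bar z\rangle|+\mathbb E|\langle(c,g^{\rm FO},-1),Z-\bar z\rangle|
\le2\,\mathbb E|\langle\nu,Z-\bar z\rangle| .
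$$

Thus (8) holds, and Lemma A.4 bounds the decrease by $\frac52\|u\|^2\le5\eta^2$.

Together with Lemma A.3, this shows that in every run the final penalties satisfy

$$
\sum_i\Psi_i(\phi_i)\ge\sum_t\|\Lambda_t\|-5NT\eta^2. \tag{10}
$$

*Step 2: comparison with the optimum.* Let $w^*\in\mathbb B$ be optimal, and put $z_i^*=(w^*,f_i(w^*)+\eta)$. Since $f_i(0)=0$, we have $|f_i(w^*)|\le1$. With $\zeta$ as in Lemma A.2 for client $i$, define

$$
\ell_{i,t}=\eta^{-1}\,\mathbb E_\zeta\,D_{i,t}\big(z_i^*+(\zeta,0)\big).
$$

Lemma A.2 gives

$$
\sum_i\Psi_i(\phi_i)\le3N+\sum_t\langle\Lambda_t,w^*\rangle+\eta\sum_{i,t}\ell_{i,t}.
$$

Combine this with (10), and use $\langle\Lambda_t,w^*\rangle\le\|\Lambda_t\|$:

$$
-\frac1{NT}\sum_{i,t}\ell_{i,t}\le\frac3{\eta T}+5\eta=8\eta. \tag{11}
$$

*Step 3: bounding $\ell_{i,t}$.* Condition on the history before the coins of round $t$. There are three cases.

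- If $D_{i,t}=\eta(\tau-\tau_{i,t})$, then $\tau_{i,t}>f_i(w_t)$. Hence $\ell_{i,t}\le f_i(w^*)-f_i(w_t)+\eta$.
- If $D_{i,t}$ is (6), then $\tau_{i,t}\le f_i(w_t)$. The cut vanishes at every point $z_i^*+(\zeta,0)$, because
$$
\langle g,w^*+(\zeta,0)-w_t\rangle\le f_i(w^*)-f_i(w_t)+\eta\le\big(f_i(w^*)+\eta\big)-\tau_{i,t}.
$$
Hence $\ell_{i,t}=\langle\widehat g,w^*-w_t\rangle$, whose conditional mean is at most $f_i(w^*)-f_i(w_t)$.
- If the client is skipped, then $\ell_{i,t}=0\le f_i(w^*)-f_i(w_t)+2$.

Regard the coins $I_{i,t}$ as drawn in every round, whether or not they are used. Client $i$ can be skipped only if $\sum_tI_{i,t}\ge2p_iT$. By (2), $p_iT\ge2\sqrt T$, so Chebyshev's inequality bounds the probability of this event by $1/(p_iT)\le\eta/2$. Consequently,

$$
\mathbb E\ell_{i,t}\le f_i(w^*)-\mathbb Ef_i(w_t)+2\eta .
$$

Substituting into (11) and using the convexity of $f$ gives $\mathbb Ef(\widehat w)-f^*\le10\eta$.

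Finally, client $i$ makes at most $T+1$ ordinary calls and at most $\min\{T,\lceil2p_iT\rceil\}$ probes. This gives the stated budget. ∎

**Finite perturbation radius.** Suppose a probe returns an approximation of $g^{\rm ZO}$ that is determined by $w_t$ and has error at most $\eta$. For HO-FL's finite differences with an $L^s$-smooth surrogate, this holds when the radius is at most $2\eta/(L^s\sqrt{d_i})$. Project the approximation onto $\{a:\|(a,g^{\rm FO})\|\le1\}$ and use it in place of $g^{\rm ZO}$. The subgradient inequality in Step 3 then loses at most $2\eta$. Taking $z_i^*=(w^*,f_i(w^*)+3\eta)$, the same proof gives error $12/\sqrt T$.

## B Lower Bounds

### B.1 Reduction and Hard Family

Give every client in $S$ the same function $F$, and give the other clients the zero function. A call with boundary $d_i\ge k$ can be simulated by one call with boundary $k$. We thus obtain a $\delta$-accurate single-client algorithm for $F$, with boundary $k$ and $Q=\sum_{i\in S}Q_i$ calls.

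Garg et al. (2021) prove the following. In dimension $O(\delta^{-2})$, minimizing a convex $1$-Lipschitz function over the unit ball to error $\delta$, with probability $2/3$, requires $\Omega(\delta^{-2})$ value and subgradient queries. With Markov's inequality, this gives $Q=\Omega(\delta^{-2})$. It remains to prove the terms that involve $k$.

Let $x$ denote the first $k$ coordinates of $w$ and $y$ the last $n$, where $n\le\delta^{-2}$ is chosen below. For a matrix $A\in\mathbb R^{n\times k}$ with rows $a_j$, define

$$
F_A(w)=\max_{j\le n}\big\{\langle a_j,x\rangle+\langle v_j,y\rangle\big\},\qquad v_j=\tfrac12\big(e_j-\tfrac1n\mathbf 1\big),\qquad\bar a=\frac1n\sum_ja_j .
$$

The selected subgradient is the slope of the active piece with the smallest index. Call $A$ *admissible* if $\|A\|_{\rm op}\le1/5$.

**Lemma B.1 (Optimal Value).** *For every $A$ and $w$, we have $F_A(w)\ge\langle\bar a,x\rangle$. If $A$ is admissible, then $F_A$ is $1$-Lipschitz and $\min_{\mathbb B}F_A\le-0.9\|\bar a\|$.*

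*Proof.* Since $\sum_jv_j=0$, the pieces have average $\langle\bar a,x\rangle$. For admissible $A$, each slope has squared norm at most $\frac1{25}+\frac14$.

If $\bar a=0$, take $w=0$. Otherwise take $x=-0.9\bar a/\|\bar a\|$, $y=-2Ax$, and all other coordinates zero. Then $\|w\|^2\le0.81(1+\frac4{25})<1$, and every piece equals $\langle\bar a,x\rangle=-0.9\|\bar a\|$. ∎

### B.2 Information in a Transcript

The *transcript* $\mathcal T$ records the queries, the replies and the selected index of each call. We pad it to exactly $Q$ calls, and define

$$
J(Q)=4Q\log n+2Q(q+1)+2 .
$$

**Lemma B.2 (Posterior Structure).** *Let $A=A_0+\sigma G$, where $A_0$ is fixed and $G$ has independent standard Gaussian entries. For any deterministic algorithm with $Q$ calls:*

1. *The rows of $A$ are conditionally independent given $\mathcal T$.*
2. *$\mathbb E\|\mathbb E[A\mid\mathcal T]-A_0\|_F^2\le\sigma^2J(Q)$.*
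3. *Every estimator $\widehat A(\mathcal T)$ satisfies $\mathbb E\|\widehat A-A\|_F^2\ge\sigma^2(nk-J(Q))$.*

*Proof.* (1) We use induction on the calls. Given the past, the rows are independent and the next query is fixed.

For each index $j$, first condition on the value of piece $j$ and on its $q$ directional scalars. This involves only $a_j$, so independence is preserved. The event that $j$ is selected now says that each other piece is at most a fixed number, strictly so for indices below $j$. This is a product event, and conditioning on it also preserves independence.

(2) Put $m=Q(q+1)+1$. If $m>nk$, the claim follows from $\mathbb E\|G\|_F^2=nk$, so assume $m\le nk$.

Let $U(\mathcal T)$ be a matrix of unit Frobenius norm in the direction of $\mathbb E[G\mid\mathcal T]$. Extend $U$ to a measurable unit-norm function on all formal transcripts. By Jensen's inequality,

$$
\mathbb E\|\mathbb E[G\mid\mathcal T]\|_F^2\le\mathbb E\langle G,U(\mathcal T)\rangle^2 .
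$$

For $\mathbf j\in\{1,\dots,n\}^Q$, let $\mathcal T^{\mathbf j}$ be the transcript obtained by answering call $t$ with piece $j_t$, whether or not that piece is active. The true transcript is always one of these.

Fix $\mathbf j$. Generating $\mathcal T^{\mathbf j}$ and then evaluating $\langle G,U(\mathcal T^{\mathbf j})\rangle$ uses $m$ adaptively chosen linear functionals of $G$. Orthonormalize them in order, adding an arbitrary new direction whenever a functional is redundant. Each new unit functional depends only on earlier outcomes and is orthogonal to the earlier functionals. The $m$ outcomes are therefore independent standard Gaussians.

Their sum of squares $W_{\mathbf j}$ is at least $\langle G,U(\mathcal T^{\mathbf j})\rangle^2$, and $\mathbb Ee^{W_{\mathbf j}/4}=2^{m/2}$. Hence

$$
\mathbb E\langle G,U(\mathcal T)\rangle^2\le\mathbb E\max_{\mathbf j}W_{\mathbf j}\le4\log\big(n^Q2^{m/2}\big)\le J(Q).
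$$

(3) The conditional mean minimizes the mean squared error. Its error equals $\sigma^2nk$ minus the quantity bounded in (2). ∎

### B.3 Proof of Theorem 5.1(a)

Set

$$
n=\Big\lfloor\min\Big\{\frac1{(4000\delta)^2},\frac{\sqrt k}{4000\delta}\Big\}\Big\rfloor,\qquad
\sigma=\frac1{1000\sqrt{\max\{n,k\}}},\qquad\rho=\sigma\sqrt{k/n}.
$$

Then $\rho\ge4\delta$, and $n\ge64$ if $\delta_0$ is small enough. Let $A=\sigma G$.

The standard bound $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt k$ (Vershynin, 2018, Theorem 7.3.1) and Markov's inequality show that $A$ is inadmissible with probability at most $1/100$. Moreover,

$$
\mathbb E\|\bar a\|^2=\rho^2,\qquad\mathbb E\|\bar a\|\ge\mathbb E\|\bar a\|_1/\sqrt k=\sqrt{2/\pi}\,\rho .
$$

Suppose that $J(Q)\le nk/16$, and fix the algorithm's seed. The rows are independent both before and after conditioning on $\mathcal T$. The law of total variance and Lemma B.2 give

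$$
n^2\,\mathbb E\|\mathbb E[\bar a\mid\mathcal T]\|^2
=\sigma^2nk-\sum_j\mathbb E\|a_j-\mathbb E[a_j\mid\mathcal T]\|^2
=\mathbb E\|\mathbb E[A\mid\mathcal T]\|_F^2\le\frac{\sigma^2nk}{16}.
$$

The bottom part $\widehat x$ of the output is determined by $\mathcal T$ and has norm at most one. Hence $\mathbb E\langle\bar a,\widehat x\rangle\ge-\rho/4$. This remains true after averaging over the seed.

For admissible $A$, Lemma B.1 shows that the error is at least $\Gamma=\langle\bar a,\widehat x\rangle+0.9\|\bar a\|$. Since $|\Gamma|\le2\|\bar a\|$, Cauchy–Schwarz shows that inadmissible matrices contribute at most $0.2\rho$ to $\mathbb E\Gamma$. Therefore

$$
\delta\ge\mathbb E[\Gamma\,\mathbf 1_{\rm admissible}]\ge\big(0.9\sqrt{2/\pi}-0.25-0.2\big)\rho>\rho/4\ge\delta,
$$

a contradiction. Thus $J(Q)>nk/16$, which gives

$$
Q\ge\frac{nk}{128(q+\log n)} .
$$

Substituting the value of $n$ completes the proof. ∎

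### B.4 Proof of Theorem 5.1(b)

We construct two instances with the same transcript and different optimal values. Set

$$
n=\lfloor(30000\delta)^{-2}\rfloor,\qquad r=\frac1{1000\sqrt n},\qquad\sigma=\frac r{\sqrt k}.
$$

Then $r\ge30\delta$, and $n\ge10^7$ if $\delta_0$ is small enough. Append one call at the output $\widehat w$, so that the transcript determines the value there. Suppose that $J(Q+1)\le nk/2$, and let $A=\sigma G$.

*Step 1: matrices with the same transcript.* Let $K_j$ be the set of vectors that, when used as row $j$, satisfy two conditions:

- At every call, piece $j$ is at most the reported value.
- At every call that selected $j$, piece $j$ reproduces the reported value and scalars.

The set $K_j$ is closed and convex, is determined by $\mathcal T$, and contains $a_j$.

If $b_j\in K_j$ for all $j$, then the matrix $A'$ with rows $(a_j+b_j)/2$ produces the same transcript as $A$. Indeed, averaging preserves the equalities and the weak inequalities. It also preserves the strict inequalities that $A$ satisfies below each selected index. The claim follows by induction on the calls.

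*Step 2: a common push.* Let $\theta\sim\mathcal N(0,\sigma^2I_k)$ be independent of $A$, and let $b_j$ be the Euclidean projection of $a_j+\theta$ onto $K_j$. Since $a_j\in K_j$, the projection inequality gives

$$
\|b_j-a_j\|^2\le\langle\theta,b_j-a_j\rangle,\qquad\|b_j-a_j\|\le\|\theta\|. \tag{12}
$$

The sum $\sum_j\mathbb E\|b_j-a_j\|^2$ is unchanged if each row uses its own independent copy $\theta_j$ of $\theta$. In that experiment, let $Y$ be the matrix with rows $a_j+\theta_j$. Given $Y$, the matrix $A$ has mean $Y/2$ and independent Gaussian entries of variance $\sigma^2/2$, and the $b_j$ are functions of $\mathcal T$. Applying Lemma B.2(3) conditionally on $Y$ gives

$$
\sum_j\mathbb E\|b_j-a_j\|^2\ge\frac{\sigma^2}2\big(nk-J(Q+1)\big)\ge\frac{nr^2}4 .
$$

Now return to the common vector $\theta$. Let $\bar a'$ be the average row of $A'$, and put $\Delta=\bar a'-\bar a=\frac1{2n}\sum_j(b_j-a_j)$. By (12),

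$$
\mathbb E\langle\theta,\Delta\rangle\ge r^2/8,\qquad\|\Delta\|\le\|\theta\|/2 .
$$

*Step 3: choosing an outcome.* Let $\mathcal E$ be the event

$$
\|A\|_F\le\tfrac1{10},\qquad\sqrt n\,\|\theta\|\le\tfrac1{10},\qquad\|\bar a\|\le\tfrac r{100}.
$$

Markov's inequality for the squared norms gives $\Pr(\mathcal E^c)\le10^{-4}+10^{-4}+10^4/n\le0.0012$. Since $\mathbb E\|\theta\|^4\le3r^4$,

$$
\mathbb E[\langle\theta,\Delta\rangle\mathbf 1_{\mathcal E^c}]\le\tfrac12\sqrt{3\cdot0.0012}\;r^2<r^2/16 .
$$

Hence $\mathbb E[\|\theta\|\,\|\Delta\|\,\mathbf 1_{\mathcal E}]>r^2/16$. As $\mathbb E\|\theta\|\le r$, some outcome in $\mathcal E$ has $\|\Delta\|\ge r/16$.

Fix this outcome. Then $\|A'\|_F\le\frac1{10}+\frac1{20}$, so $A'$ is admissible. By Step 1, the algorithm returns the same $\widehat w$ on $A$ and $A'$, and

$$
F_{A'}(\widehat w)=F_A(\widehat w)\ge-\|\bar a\|.
$$

By Lemma B.1, its error on $A'$ is at least

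$$
0.9\|\bar a'\|-\|\bar a\|\ge0.9\|\Delta\|-2\|\bar a\|\ge\Big(\frac{0.9}{16}-\frac1{50}\Big)r>\frac r{30}\ge\delta,
$$

a contradiction. Thus $J(Q+1)>nk/2$, and so $Q=\Omega\big(nk/(q+\log n)\big)$ with $n=\Theta(\delta^{-2})$. ∎
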